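# Private Byzantine-Robust Learning Needs Model Aggregation: An Exponential Separation from Gradient Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Model aggregation has been proposed as a way around the conflict between differential privacy (DP) and Byzantine-robustness in federated learning. We prove that it achieves something that no efficient gradient aggregation method can. Let the local costs be smooth and strongly convex with condition number $\kappa$, and let a fraction $\beta$ of the workers be Byzantine. In dimension at least $\kappa$, every protocol that evaluates gradients only at differentially private global models needs $\exp(\Omega(\beta\sqrt\kappa))$ workers or rounds to reduce its initial error by one percent. This holds even if the master node is trusted, all regular workers share one minimizer, and the attackers only poison their data. Without privacy, or without attackers, gradient aggregation needs only polynomial resources. With both, model aggregation tolerates a constant $\beta$ at polynomial cost, with an untrusted master node and one uploaded sign per worker. We also determine the intermediate cases. If a local model may leave the global one by $\eta$ times the local gradient norm, the fraction that can be tolerated efficiently is $\min\{1,\sqrt{1/\kappa+\mu\eta}\}$ up to a logarithmic factor, where $\mu$ is the strong convexity constant.

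## 1 Introduction

A federated learning system must protect the data of its regular workers and withstand its Byzantine ones. Most methods with both goals use *gradient aggregation*: the workers differentiate their costs at the global model, and the results are clipped, perturbed and robustly combined. Guerraoui et al. [2021] found that the goals conflict in standard methods of this kind. Zhu and Ling [2022] answered with DP-RSA, which builds on the robust stochastic aggregation (RSA) of Li et al. [2019]. It uses *model aggregation*: every worker trains a hidden local model and reports noisy signs of its difference from the global one. Their reasoning is that local models can agree on non-i.i.d. data even when local gradients do not.

Later work suggests that this change of design is unnecessary. Allouah et al. [2023a] match an algorithm-independent lower bound by gradient aggregation with momentum. Xiang et al. [2026] do so for worker-level privacy with a trusted master node, and Islamov et al. [2026] remove the assumption of bounded gradients. These guarantees depend on the size or dissimilarity of the local gradients away from the optimum. They leave open the case that motivates model aggregation, in which the workers agree at the optimum and may disagree elsewhere.

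Existing lower bounds do not separate the two designs. Those of Allouah et al. [2023a] and Xiang et al. [2026] apply to both alike. So does the breakdown point of Allouah et al. [2023b], which concerns a class where only the average cost must be well conditioned. The bound of Karimireddy et al. [2021] applies to methods that ignore history, and momentum evades it. Without attackers, Menart and Nikolov [2025] prove polynomial bounds for private gradient oracles, and Dagan and Feldman [2020] prove exponential bounds for non-interactive protocols.

We show that the designs are exponentially far apart. What matters is how far from the global model a worker may evaluate its cost, which we measure by a *drift* $\eta$. The table gives the Byzantine fraction that can be tolerated with polynomial resources when the regular workers share a minimizer.

| Design | Without privacy | With privacy ($\epsilon=1$) |
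|---|---|---|
| Gradient aggregation, $\eta=0$ | any $\beta<1/2$ | $\tilde\Theta(1/\sqrt\kappa)$ |
| Drift $\eta\le1/\mu$ | any $\beta<1/2$ | $\tilde\Theta(\sqrt{1/\kappa+\mu\eta})$ |
| Model aggregation, $\eta=\infty$ | any $\beta<1/2$ | at least $0.3$ |

The paper makes three contributions.

- Our main result, Theorem 3, is an exponential lower bound for all private protocols of bounded drift. It allows any aggregation rule, any use of history, unlimited computation and a trusted master node. To our knowledge, it is the first separation of model aggregation from all gradient aggregation methods in private Byzantine-robust learning.
- We give a one-sign variant of RSA that is $(\epsilon,0)$-DP over the whole training process. It needs a heterogeneity bound only at the optimum, and the fraction it tolerates does not depend on $\kappa$.
- We match the threshold of the lower bound for every drift, up to one logarithmic factor. Client drift is therefore necessary for efficient private learning to resist a constant fraction of attackers.

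## 2 Problem Formulation

There are a master node and $K$ workers. An unknown set $\mathcal B$ of at most $\beta K$ workers is Byzantine, and the others form the regular set $\mathcal R$. The set $\mathcal B$ is fixed before training. Its members may collude, and they know all costs and all past events, but not future coin tosses. Worker $k\in\mathcal R$ accesses its cost $f_k$ through the oracle $x\mapsto(f_k(x),\nabla f_k(x))$. The goal is to approximate
$$x^*=\arg\min_{x\in\mathbb R^d}\sum_{k\in\mathcal R}f_k(x).$$

**Assumption 1 (Conditioning).** Every $f_k$ belongs to the class $\mathcal F$ of $\mu$-strongly convex, $L$-smooth functions on $\mathbb R^d$. We write $\kappa=L/\mu$.

**Assumption 2 (Heterogeneity at the Optimum).** We have $\|x^*\|\le R$ and $\|\nabla f_k(x^*)\|\le G$ for all $k\in\mathcal R$.

Norms are Euclidean, and protocols know $\mu,L,G,R,\beta$. The trivial output $0$ has error at most $R$. The letters $c,C,C_0,C_1$ denote positive absolute constants.

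### 2.1 Gradient and Model Aggregation

A protocol publishes global models $x_0^0,x_0^1,\dots$ and finally outputs $\hat x$.

**Definition 1.** A protocol has *length* $T$ if it publishes at most $T$ global models and each worker makes at most $T$ oracle calls. It has *drift* $\eta$ if every oracle call of worker $k$ is at a point $x$ with
$$\|x-x_0^t\|\le\eta\,\|\nabla f_k(x_0^t)\| \tag{1}$$
for some previously published $x_0^t$. Drift $\infty$ means no restriction. We put
$$\omega=\sqrt{1/\kappa+\mu\eta}.$$

Messages, memory, randomness and computation are unrestricted. Gradient aggregation is the case $\eta=0$. It includes momentum, error feedback and reputation-based filtering, and in particular the algorithms of Allouah et al. [2023a], Islamov et al. [2026] and Xiang et al. [2026]. Federated averaging with $\tau$ local gradient steps of size at most $2/L$ has drift $2\tau/L$, because such steps do not increase the gradient norm. RSA is not subject to (1).

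### 2.2 Differential Privacy (DP)

We protect a worker's whole cost over the whole run. Remark 2 treats individual records.

**Definition 2.** A protocol has *$(\epsilon,\delta)$-private iterates* if the following holds when all workers follow it with arbitrary costs in $\mathcal F$. If $X$ and $X'$ are the published sequences for two inputs that differ in one cost, then for every event $E$,
$$\Pr[X\in E]\le e^\epsilon\Pr[X'\in E]+\delta.$$

**Definition 3.** Suppose that workers toss independent coins and talk only to the master node, replying with finite strings. For a conversation $\pi$, let $Q_f(\pi)$ be the probability that a worker with cost $f$ gives the replies in $\pi$ when sent the messages in $\pi$. The protocol is *$\epsilon$-locally private* if $Q_f(\pi)\le e^\epsilon Q_{f'}(\pi)$ for every worker, every $\pi$ and all $f,f'\in\mathcal F$.

Local privacy implies $(\epsilon,0)$-private iterates. Definition 2 is much weaker, since the master node may see every raw gradient. Our algorithm satisfies the strong definition, and our lower bound needs only the weak one.

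## 3 Algorithm Development

At iteration $t$, the master node holds a model $x_0^t$ and a radius $\rho_t$. One worker computes a direction $w_k$ in the unit ball and reveals one noisy sign about it.

### 3.1 Byzantine-Robustness via Model Aggregation

There are two local rules. Each has a *margin* $\chi\in(0,1)$, which measures the alignment of $w_k$ with $x_0^t-x^*$.

**Rule A (unrestricted drift).** Choose any $\chi\in(0,1)$, and set
$$\lambda_t=G+2(1-\chi)\mu\rho_t,\qquad x_k=\arg\min_x\ f_k(x)+\lambda_t\|x-x_0^t\|,\qquad w_k=\frac{\nabla f_k(x_k)}{\lambda_t}.$$
This is the local problem of RSA with a Euclidean penalty [Li et al., 2019]. When $x_k\ne x_0^t$, the vector $w_k$ is the normalized model difference $x_0^t-x_k$.

**Rule B (drift $\eta<\infty$, for $G=0$).** Set $\chi=\frac12\min\{1,\omega\}$. If $\eta\le1/L$, let $w_k=\nabla f_k(x_0^t)/\|\nabla f_k(x_0^t)\|$. Otherwise let
$$x_k=\arg\min_x\ f_k(x)+\frac1\eta\|x-x_0^t\|^2,\qquad w_k=\frac{x_0^t-x_k}{\|x_0^t-x_k\|}.$$
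Here $0/0=0$.

The worker approximates $x_k$ by $J$ proximal gradient steps of size $1/L$, started at $x_0^t$. It inserts the result into the formula for $w_k$ and projects onto the unit ball. We call the outcome $\tilde w_k$. In the first case of Rule B, $\tilde w_k=w_k$.

### 3.2 DP Mechanism

Let $\gamma=(e^\epsilon-1)/(e^\epsilon+1)$. The master node draws $v_t$ uniformly from the sphere of radius $\sqrt d$, and the worker returns
$$y_t=\begin{cases}\ \ \,\operatorname{sign}\langle v_t,\tilde w_k\rangle&\text{with probability }(1+\gamma\|\tilde w_k\|)/2,\\-\operatorname{sign}\langle v_t,\tilde w_k\rangle&\text{otherwise,}\end{cases} \tag{2}$$
where $\operatorname{sign}(0)=1$. This is sign flipping in one random direction. It is the one-bit form of the randomizer of Duchi et al. [2018], whose resistance to manipulation was studied by Cheu et al. [2021].

### 3.3 One-Sign RSA

Put $\Delta=(1-\beta)\gamma\chi-\beta$, which must be positive. For a sufficiently large $C_1$, the parameters are
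$$\alpha=\frac{\Delta}{C_1(d+\ln K)},\qquad J=\Big\lceil\kappa\ln\frac{16\kappa}{(1-\chi)\Delta}\Big\rceil,$$
$$\rho_t=\max\Big\{\frac{\chi}{(1-\chi)^2}\frac G\mu,\ \ R\Big(1+\frac{\alpha\Delta}{36}\Big)^{-t}\Big\}.$$

**Algorithm 1 (One-Sign RSA).** Set $x_0^0=0$ and $N=\lfloor K/2\rfloor$. For $t=0,\dots,N-1$:

1. The master node picks a worker uniformly among those not yet contacted, and sends it $x_0^t$, $\rho_t$ and a fresh $v_t$.
2. A regular worker replies by (2) and never replies again. A Byzantine worker replies with any $y_t\in\{-1,1\}$, and an invalid reply counts as $1$.
3. The master node sets $x_0^{t+1}=x_0^t-\alpha\rho_ty_tv_t$.

The output is $\hat x=x_0^N$.

**Remark 1.** Without privacy, Rule A can be run with drift $0$. The master node publishes the inner iterates, asks the chosen worker for its gradients there, and applies (2) itself with $\gamma=1$. A Byzantine worker still controls only one sign, so Theorem 2 below remains valid, with length $K(J+1)$. Privacy forbids this simulation, since the published iterates would follow one worker's data.

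## 4 Theoretical Analysis

All proofs are in the appendix.

### 4.1 DP Guarantee

**Theorem 1.** *Algorithm 1 is $\epsilon$-locally private and has length $\max\{K,J+1\}$. With Rule B it has drift $\eta$.*

### 4.2 Convergence Analysis

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $G=0$ if Rule B is used. Suppose that $\Delta>0$ and $K\ge5120/\Delta^2$. Under any Byzantine attack, with probability at least $0.9$,*
$$\|\hat x-x^*\|\le2\max\Big\{\frac{\chi}{(1-\chi)^2}\frac G\mu,\ \ R\exp\Big(-\frac{cK\Delta^2}{d+\ln K}\Big)\Big\}.$$

With Rule A, we can make $\Delta$ positive whenever $\beta<(1-e^{-\epsilon})/2$. The smoothness constant affects only the local computation.

When $G>0$, choose $\chi$ so that $\Delta^2=C(d+\ln K)\ln(2+\mu R\sqrt K/G)/K$. If $\beta$ and $\Delta$ are at most $\gamma/8$, the error is
$$O\Big(\frac{\beta G}{\gamma\mu}\Big)+\tilde O\Big(\frac G{\gamma\mu}\sqrt{\frac dK}\Big).$$
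For constant $\epsilon$, this has the additive form sought by Zhu and Ling [2022]. Here the budget covers all rounds, and the noise term vanishes as $K$ grows.

### 4.3 Lower Bound

**Theorem 3 (Main Theorem).** *Let $\epsilon>0$, $0<\beta\le1/2$ and $\delta\le1/(20K)$. Consider any protocol with length $T$, drift $\eta$ and $(\epsilon,\delta)$-private iterates. Put $\Lambda=\epsilon+\ln(2KT)$, and suppose that*
$$\beta\ge C\Lambda\sqrt{1/\kappa+\mu\eta},\qquad d\ge C\Lambda^2/\beta. \tag{3}$$

*(a) There is an instance satisfying Assumptions 1 and 2 with $G=0$ on which*
$$\Pr\big[\|\hat x-x^*\|\ge0.99R\big]\ge4/5. \tag{4}$$
*Its at most $\beta K$ Byzantine workers follow the protocol faithfully, using fixed costs from $\mathcal F$.*

*(b) If the protocol is $\epsilon$-locally private, it suffices that (3) holds with $\beta'=\min\{1/2,\beta/(1-e^{-\epsilon})\}$ in place of $\beta$. Then (4) holds on an instance with $G=0$ and at most $\beta K$ Byzantine workers, who may now deviate from the protocol.*

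In the proof, each worker holds a secret random list of coordinates and wants them all to equal $-1$. The optimum meets the demands of almost every worker, and the few exceptions are declared Byzantine. A private global model is almost independent of any one list. It must therefore violate that list or pay a Huber penalty on many coordinates.

We arrange that, on nearly all such points, the worker's cost does not depend on $x^*$. The regular workers still carry a collective signal, because their lists avoid the large coordinates of $x^*$. The Byzantine workers supply exactly the missing lists and erase this signal. A hidden local model escapes, since it can adapt to its own list.

To state the separation, say that a protocol *succeeds* if $\|\hat x-x^*\|\le R/2$ with probability at least $1/2$, on every instance and under every attack.

**Corollary 1 (Separation).** *Let $\epsilon=1$, $G=0$, $\kappa\ge2$, $d=\lceil\kappa\rceil$ and $\beta\le1/2$.*

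1. *Every successful protocol with drift $\eta$ and $(1,\frac1{20K})$-private iterates has $KT\ge\frac1{2e}\exp(c\beta/\omega)$. For gradient aggregation the exponent is $c\beta\sqrt\kappa$.*
2. *If $\beta\le\frac1{10}\min\{1,\omega\}$, a locally private protocol with drift $\eta$ succeeds with $K,T=O(\kappa^2)$.*
3. *If $\beta\le0.3$, locally private model aggregation succeeds with $K=O(\kappa)$ and $T=O(\kappa\ln\kappa)$.*
4. *For every fixed $\beta<1/2$, non-private gradient aggregation succeeds with $K=O(\kappa)$ and $T=O(\kappa^2\ln\kappa)$.*

With $K$ and $T$ polynomial in $\kappa$, the tolerable fraction thus lies between $\frac1{10}\min\{1,\omega\}$ and $O(\omega\ln\kappa)$. In particular, private federated averaging with step size at most $2/L$ needs $\Omega(\kappa/\ln^2\kappa)$ local steps per round to resist a constant fraction of attackers, whatever its aggregation rule.

**Remark 2 (Record-Level Privacy).** Suppose that each cost is the average of $m$ record losses in $\mathcal F$, and that DP protects single records. For $\eta=0$, apply Theorem 3(a) to the $Km$ records, with fraction $\beta/m$. At most $\beta K$ workers contain a poisoned record, and all other workers have minimizer $x^*$. For $d\ge\kappa$ and $\delta\le1/(20Km)$, gradient aggregation therefore needs $2KmT\ge\exp(c\beta\sqrt\kappa/m-\epsilon)$.

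## 5 Conclusions

Gradient aggregation handles privacy alone and Byzantine attacks alone at polynomial cost. Handling both becomes exponentially expensive as the Byzantine fraction grows beyond $1/\sqrt\kappa$. Hidden local models remove this barrier, and their permitted drift determines the tolerable fraction up to a logarithm.

The results have several limits. We have not shown that the exponent $\beta/\omega$ is optimal, and our constants are far from practical. The matching algorithm for finite drift assumes a common minimizer, and the record-level bound loses a factor $m$. Finally, the lower bound restricts how far local models move. It does not bound the number of local steps when their size is unrestricted.

## A Proof of Theorem 1

A worker replies once. Whatever its cost and the request, each sign has probability in $[\frac{1-\gamma}2,\frac{1+\gamma}2]$. The ratio of these endpoints is $e^\epsilon$, which proves privacy. Each worker makes at most $J+1$ oracle calls, and at most $K$ models are published.

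A gradient step of size $1/L$ is a $(1-1/\kappa)$-contraction, and proximal maps are nonexpansive. The inner iterates $x^{(j)}$ therefore satisfy
$$\|x^{(j)}-x_k\|\le e^{-j/\kappa}\|x_0^t-x_k\|. \tag{5}$$
The local objective of Rule B is $(2/\eta)$-strongly convex and has gradient $\nabla f_k(x_0^t)$ at $x_0^t$. Hence
$$\|x^{(j)}-x_0^t\|\le2\|x_k-x_0^t\|\le\eta\|\nabla f_k(x_0^t)\|.$$
When $\eta\le1/L$, the only oracle call is at $x_0^t$. ∎

## B Proof of Theorem 2

Write $z_t=x_0^t-x^*$, $Z_t=\|z_t\|/\rho_t$ and $g_k=\nabla f_k(x^*)$. Note that $\sum_{k\in\mathcal R}g_k=0$. We will show that $Z_t\le2$ throughout the run.

**Lemma 1.** *If $1\le Z_t\le2$, then every $k\in\mathcal R$ satisfies*
$$\langle w_k-g_k/\lambda_t,\ z_t\rangle\ge\chi\|z_t\|,\qquad\|\tilde w_k-w_k\|\le\Delta/8.$$

*Proof.* When $x_k$ is defined, let $p=\|x_k-x^*\|$ and $r=\|x_0^t-x_k\|$, so that $p+r\ge\|z_t\|$.

*Rule A.* Optimality of $x_k$ gives $\|w_k\|\le1$ and $\langle w_k,x_0^t-x_k\rangle=r$. Put $\nu=\lambda_t-G=2(1-\chi)\mu\rho_t$. Splitting $z_t$ at $x_k$ and using strong convexity,
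$$\langle\lambda_tw_k-g_k,z_t\rangle\ge\mu p^2+\nu r\ge\mu p^2+\nu(\|z_t\|-p)\ge\nu\|z_t\|-\frac{\nu^2}{4\mu}.$$
Since $\|z_t\|\ge\rho_t$, the right side is at least
$$\big(\nu-(1-\chi)^2\mu\rho_t\big)\|z_t\|=\big(\chi\nu+(1-\chi)^2\mu\rho_t\big)\|z_t\|\ge\chi\lambda_t\|z_t\|.$$
The last step uses $(1-\chi)^2\mu\rho_t\ge\chi G$.

The minimizer of $f_k$ is within $G/\mu$ of $x^*$. Comparing the penalized objective there and at $x_k$ gives $r\le2\rho_t+G/\mu\le\lambda_t/((1-\chi)\mu)$. By (5) and smoothness,
$$\|\tilde w_k-w_k\|\le\frac{\kappa e^{-J/\kappa}}{1-\chi}\le\frac\Delta8.$$

*Rule B.* Here $g_k=0$. Suppose first that $\eta\le1/L$. The product $\langle\nabla f_k(x_0^t),z_t\rangle$ is at least $\mu\|z_t\|^2$ and at least $\|\nabla f_k(x_0^t)\|^2/L$. Taking the geometric mean gives $\langle w_k,z_t\rangle\ge\|z_t\|/\sqrt\kappa\ge\chi\|z_t\|$, because $\omega^2\le2/\kappa$.

If $\eta>1/L$, then $\nabla f_k(x_k)=(2r/\eta)w_k$, and $r>0$ because $z_t\ne0$. Therefore
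$$\langle w_k,z_t\rangle\ge r+\frac{\mu\eta p^2}{2r}\ge\max\{r,\sqrt{2\mu\eta}\,p\}\ge\chi\|z_t\|,$$
using $2\mu\eta\ge\omega^2$ and $\max\{r,p\}\ge\|z_t\|/2$. By (5), normalization gives an error of at most $2e^{-J/\kappa}\le\Delta/8$. ∎

**The remaining workers.** Let $U_t$ be the set of workers not contacted before iteration $t$. Define
$$\beta_t=\frac{|U_t\cap\mathcal B|}{|U_t|},\qquad\bar g_t=\frac1{|U_t|}\sum_{k\in U_t\cap\mathcal R}\frac{g_k}G,$$
with $\bar g_t=0$ if $G=0$. Both $\beta_t-\beta_0$ and $\bar g_t$ are mean-zero martingales. By the variance formula for sampling without replacement, their second moments at time $N$ are at most $1/|U_N|\le2/K$. Doob's inequality shows that, except with probability $256/(K\Delta^2)\le1/20$,
$$\beta_t\le\beta+\Delta/8\quad\text{and}\quad\|\bar g_t\|\le\Delta/8\qquad\text{for all }t\le N. \tag{6}$$

**Expected progress.** Let $n_t=z_t/\|z_t\|$, or a fixed unit vector if $z_t=0$. Put $\xi_t=y_t\langle v_t,n_t\rangle$, and let $\mathbb E_t$ condition on the history before iteration $t$. The constant $b_d=\mathbb E_t|\langle v_t,n_t\rangle|$ is at least $\sqrt{2/\pi}$.

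By rotational symmetry, $\xi_t$ has mean $b_d\gamma\langle\tilde w_k,n_t\rangle$ when a regular worker $k$ is chosen. It has mean at least $-b_d$ when a Byzantine worker is chosen. If $1\le Z_t\le2$ and the bounds in (6) hold at time $t$, Lemma 1 and $\lambda_t\ge G$ give
$$\mathbb E_t\xi_t\ge b_d\Big((1-\beta_t)\gamma\chi-\beta_t-\|\bar g_t\|-\frac\Delta8\Big)\ge\frac{b_d\Delta}2\ge\frac\Delta3. \tag{7}$$

**Fluctuations.** Let $D_t=\mathbb E_t\xi_t-\xi_t$. For every reply, $|\xi_t|=|\langle v_t,n_t\rangle|$, which is sub-Gaussian with an absolute constant. Thus $\mathbb E_te^{\sigma D_t}\le e^{C_0\sigma^2}$ for all $\sigma$.

Take $\sigma=\Delta/(6C_0)$ and $C_1\ge\max\{6,36C_0\}$. For fixed $t_0<t_1\le N$, the exponential Markov inequality shows that
$$\sum_{t_0\le t<t_1}\Big(D_t-\frac\Delta6\Big)\le\frac1{2\alpha} \tag{8}$$
fails with probability at most $e^{-\sigma/(2\alpha)}\le K^{-3}$. Hence (8) holds for all intervals, except with probability $1/K\le1/20$.

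**Conclusion.** Assume (6) and (8), and note that $\alpha d\le\Delta/6\le1/6$. If $Z_t\le1$, then $Z_{t+1}\le(1+\frac1{36})(1+\alpha\sqrt d)<3/2$.

If $1\le Z_t\le2$, expanding the square of the update gives
$$\frac{\|z_{t+1}\|}{\rho_t}\le Z_t-\alpha\xi_t+\frac{\alpha^2d}2.$$
The left side is also at most $Z_t+\alpha\sqrt d\le3$, and $\rho_t/\rho_{t+1}\le1+\alpha\Delta/36$. With (7), this yields
$$Z_{t+1}\le Z_t-\alpha\xi_t+\frac{\alpha\Delta}6\le Z_t+\alpha\Big(D_t-\frac\Delta6\Big).$$

Suppose that $t_1$ is the first time with $Z_{t_1}>2$. Since $Z_0\le1$, there is a last earlier time $t_0-1$ with $Z_{t_0-1}\le1$. Summing the last display over $t_0\le t<t_1$ and using (8) gives $Z_{t_1}<3/2+1/2$, a contradiction. Thus $\|\hat x-x^*\|\le2\rho_N$, which is the claim. ∎

## C Proof of Theorem 3

### C.1 Construction

Set
$$s=\lceil7200(\epsilon+\ln(40KT))\rceil,\qquad q=\lceil20s/\beta\rceil\ge40s.$$
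For large $C$, condition (3) gives $sq\le d$ and $100q\omega\le1$.

Replacing every cost $f(x)$ by $Af(Bx)$, with $A,B>0$, preserves $\kappa$ and $\mu\eta$ and lets us choose $\mu$ and $R$ freely. We may therefore assume
$$\mu=\frac1{500q^2},\qquad R^2=sq(q-1).$$
Then $L\ge20$, $\eta\le1/20$ and $\mu^2R^2\le\mu R^2\le s/500$.

Write $x[j]$ for the coordinates of $x$, and label the first $sq$ of them by pairs $(i,l)\in[s]\times[q]$. For $\theta\in[q]^s$, define the hidden optimum by
$$x^\theta[i,l]=q\,\mathbf 1\{l=\theta_i\}-1,$$
with all other coordinates zero. Then $\|x^\theta\|=R$.

Let $H$ be the Huber function, equal to $t^2/2$ for $|t|\le1$ and to $|t|-1/2$ otherwise. For a secret $a\in[q]^s$, define
$$h_a(x)=\frac12\sum_{i=1}^s\big(x[i,a_i]+1\big)^2+\frac1q\sum_{j=1}^dH(x[j]),\qquad F_a(x)=h_a(x)+\frac\mu2\|x\|^2.$$
The function $h_a$ is positive, convex and $2$-smooth. Thus $F_a$ is $3$-smooth and belongs to $\mathcal F$. The Huber term plays a role like that of the wall function of Bubeck et al. [2019].

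Let $u(x)\in[-1,1]^d$ have coordinates $H'(x[j])$, and put
$$P_a(x)=\frac12\sum_{i=1}^s\big(x[i,a_i]+1\big)^2+\frac1{2q}\|u(x)\|^2.$$
Using $\|y+y'\|^2\le2\|y\|^2+2\|y'\|^2$ and $H\ge(H')^2/2$, we get
$$\|\nabla h_a(x)\|^2\le4P_a(x)\le4h_a(x). \tag{9}$$

Call $a$ *compatible* with $\theta$ if $a_i\ne\theta_i$ for all $i$. Finally, define
$$S_{a,\theta}=\Big\{x:\ h_a(x)\ge\frac s{16},\quad\frac1q\langle u(x),x^\theta\rangle\le\frac s{60}\Big\}.$$

### C.2 Hiding the Minimizer

The next lemma is known [Taylor et al., 2017; Azagra and Mudarra, 2017]. We include its short proof.

**Lemma 2.** *Let $(p_i,\phi_i,g_i)_{i\in I}$ be a nonempty, possibly infinite family in $\mathbb R^d\times\mathbb R\times\mathbb R^d$ such that*
$$\phi_j\ge\phi_i+\langle g_i,p_j-p_i\rangle+\tfrac1{16}\|g_i-g_j\|^2\qquad\text{for all }i,j. \tag{10}$$
*Then some convex $8$-smooth function $\psi$ has $\psi(p_i)=\phi_i$ and $\nabla\psi(p_i)=g_i$ for all $i$.*

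*Proof.* The function
$$\Psi(g)=\sup_j\big\{\langle p_j,g\rangle-\phi_j+\tfrac1{16}\|g-g_j\|^2\big\}$$
is closed and $\frac18$-strongly convex. It satisfies $\Psi(g)\ge\langle p_i,g\rangle-\phi_i$ for all $g$, with equality at $g=g_i$ by (10). Its convex conjugate $\psi$ is therefore finite and $8$-smooth. The supremum defining $\psi(p_i)$ equals $\phi_i$ and is attained at $g_i$, so $\nabla\psi(p_i)=g_i$. ∎

**Lemma 3.** *If $a$ is compatible with $\theta$, there is $F_{a,\theta}\in\mathcal F$ that is minimized at $x^\theta$ and has the same values and gradients as $F_a$ on $S_{a,\theta}$.*

*Proof.* We apply Lemma 2 to the triples $(x,h_a(x),\nabla h_a(x))$ for $x\in S_{a,\theta}$, together with the extra triple $(x^\theta,s/50,-\mu x^\theta)$. Condition (10) holds between triples of the first kind, because $h_a$ is convex and $2$-smooth.

It remains to compare a point $x\in S_{a,\theta}$ with the extra triple, in both orders. Write $h=h_a(x)$ and $P=P_a(x)$. By (9),
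$$W:=\tfrac1{16}\|\nabla h_a(x)+\mu x^\theta\|^2\le\frac P2+\frac s{4000}. \tag{11}$$

Compatibility gives $x^\theta[i,a_i]=-1$ for all $i$. Also $H(t)-tH'(t)=-H'(t)^2/2$. Together these give the identity
$$h+\langle\nabla h_a(x),x^\theta-x\rangle=-P+\frac1q\langle u(x),x^\theta\rangle.$$
After adding $W$, this is at most $s/60+s/4000<s/50$. This is the first required inequality.

For the other order, $|t|\le H(t)+1/2$ gives
$$|\langle x^\theta,x\rangle|\le q\sum_jH(x[j])+\tfrac12\|x^\theta\|_1\le q^2h+sq.$$
Using (11) and $P\le h$,
$$\frac s{50}+\langle-\mu x^\theta,x-x^\theta\rangle+W\le\frac s{50}+\frac{h+s}{500}+\frac s{500}+\frac h2+\frac s{4000}\le0.502h+0.025s.$$
This is at most $h$, since $h\ge s/16$.

Take $\psi$ from Lemma 2 and set $F_{a,\theta}=\psi+\frac\mu2\|\cdot\|^2$. This function is $\mu$-strongly convex and $9$-smooth, and its gradient vanishes at $x^\theta$. ∎

### C.3 Which Points Lie in $S_{a,\theta}$

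**Lemma 4.** *Fix $x\in\mathbb R^d$.*

1. *For uniform $a$, $\Pr[h_a(x)<s/8]\le e^{-s/2}$.*
2. *For uniform $\theta$, $\Pr[\frac1q\langle u(x),x^\theta\rangle>s/60]\le e^{-s/7200}$.*
3. *If $h_a(x)\ge s/8$ and $\|x'-x\|\le\frac1{20}\|\nabla F_a(x)\|$, then $h_a(x')\ge s/16$.*

*Proof.* (1) Let $\varphi(t)=\min\{\frac12(t+1)^2,\frac14\}$. The convex function $\frac12(t+1)^2+H(t)$ has minimum $1/4$, attained at $t=-1/2$. Hence $\varphi+H\ge1/4$ everywhere. Now
$$h_a(x)\ge\sum_{i=1}^s\varphi(x[i,a_i])+\frac1q\sum_{i,l}H(x[i,l]).$$
The right side has mean $\frac1q\sum_{i,l}(\varphi+H)(x[i,l])\ge s/4$. Its random terms are independent and lie in $[0,1/4]$. Hoeffding's inequality bounds the probability by $\exp(-32(s/8)^2/s)=e^{-s/2}$.

(2) With $u=u(x)$,
$$\frac1q\langle u,x^\theta\rangle=\sum_{i=1}^s\Big(u[i,\theta_i]-\frac1q\sum_lu[i,l]\Big).$$
The terms are independent, have mean zero, and each lies in an interval of length $2$. Hoeffding's inequality gives the bound $\exp(-(s/60)^2/(2s))=e^{-s/7200}$.

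(3) Suppose that $h_a(x')<s/16$. We have $H(t)\ge wt-w^2/2$ for $|w|\le1$. Applying this to the coordinates of a unit vector along $x'$ gives $\sum_jH(x'[j])\ge\|x'\|-1/2$. Hence $\|x'\|\le qs$ and $\mu\|x'\|\le1/500$. By (9),
$$\|\nabla F_a(x')\|\le\frac{\sqrt s}2+\frac1{500}\le\sqrt s.$$
Since $F_a$ is $3$-smooth, $20\|x'-x\|\le\|\nabla F_a(x)\|\le\sqrt s+3\|x'-x\|$. Thus $\|x'-x\|\le\sqrt s/17$.

By (9), $\sqrt{h_a}$ is $1$-Lipschitz. Therefore $\sqrt{h_a(x)}\le(\frac14+\frac1{17})\sqrt s<\sqrt{s/8}$, a contradiction. ∎

### C.4 Proof of Part (a)

Draw $\theta,a^1,\dots,a^K$ independently and uniformly from $[q]^s$. We compare two runs that use the same protocol coins.

- In the *reference run*, worker $k$ has cost $F_{a^k}$. This entire run is independent of $\theta$.
- In the *real run*, a worker whose secret is compatible with $\theta$ is regular and has cost $F_{a^k,\theta}$. Every other worker is Byzantine and follows the protocol with cost $F_{a^k}$.

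All regular costs in the real run are minimized at $x^\theta$.

**Step 1: published models do not fit any secret.** Fix $k$. Let $E(a)$ be the set of sequences that contain a point $x$ with $h_a(x)<s/8$. Let $X$ be the published sequence of the reference run. Let $X'$ be the sequence obtained when the cost of worker $k$ is replaced by $\frac\mu2\|x\|^2$.

The sequence $X'$ is independent of $a^k$, so Lemma 4(1) gives $\Pr[X'\in E(a^k)]\le Te^{-s/2}$. Applying Definition 2 for fixed secrets and averaging,
$$\Pr[X\in E(a^k)]\le Te^{\epsilon-s/2}+\delta.$$
The sum over $k$ is at most $1/40+1/20$. Outside these events, (1) and Lemma 4(3) show that every oracle call $x$ of every worker $k$ in the reference run has $h_{a^k}(x)\ge s/16$.

**Step 2: the runs coincide.** The reference run makes at most $KT$ oracle calls, all independent of $\theta$. By Lemma 4(2), all of them satisfy $\frac1q\langle u(x),x^\theta\rangle\le s/60$, except with probability $KTe^{-s/7200}\le1/40$.

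Thus, with probability at least $9/10$, every call of every worker $k$ in the reference run lies in $S_{a^k,\theta}$. By Lemma 3 and induction over the calls, both runs then receive the same oracle answers and return the same output.

**Step 3: the output is far from the optimum.** Let $n$ be a unit vector along the reference output $\hat x$, or a fixed unit vector if $\hat x=0$. Then
$$\|\hat x-x^\theta\|^2\ge R^2-\langle n,x^\theta\rangle^2.$$
The $s$ blocks of $x^\theta$ are independent, with mean zero and covariance $qI-\mathbf 1\mathbf 1^\top\preceq qI$. Since $n$ is independent of $\theta$, we get $\mathbb E\langle n,x^\theta\rangle^2\le q$. Except with probability $1/20$, this square is at most $20q\le0.01R^2$. Together with Step 2, the real run satisfies
$$\Pr\big[\|\hat x-x^\theta\|\ge0.99R\big]\ge17/20. \tag{12}$$

**Step 4: few workers are Byzantine.** Each secret is incompatible with probability at most $s/q\le\beta/20$. By Markov's inequality, more than $\beta K$ workers are Byzantine with probability at most $1/20$.

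Hence, with probability at least $4/5$, the instance is admissible and the output has error at least $0.99R$. By averaging, some admissible choice of $\theta,a^1,\dots,a^K$ satisfies (4). ∎

### C.5 Proof of Part (b)

Run the construction with $\beta'$ in place of $\beta$. Local privacy implies private iterates, so (12) still holds. We reduce the number of attackers by an interactive form of the mixture argument of Cheu et al. [2021].

Let $f^\circ(x)=\frac\mu2\|x-x^\theta\|^2$. For a worker with an incompatible secret $a$, define
$$Q'(\pi)=\frac{Q_{F_a}(\pi)-e^{-\epsilon}Q_{f^\circ}(\pi)}{1-e^{-\epsilon}}.$$
This is nonnegative by Definition 3, and it equals $1$ on the empty conversation. For any next message, its sum over the next reply equals its current value, because the same is true of $Q_{F_a}$ and $Q_{f^\circ}$. Successive ratios of $Q'$ therefore define a valid reply strategy.

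Independently replace each incompatible worker as follows. With probability $e^{-\epsilon}$ it becomes a regular worker with cost $f^\circ$. Otherwise it is Byzantine and plays $Q'$. The mixture of these strategies is exactly $Q_{F_a}$, so (12) is unchanged.

All regular costs are still minimized at $x^\theta$. Each worker is now Byzantine with probability at most $(1-e^{-\epsilon})\beta'/20\le\beta/20$, and the argument of Step 4 completes the proof. ∎
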